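\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp growth conditions for Isaacs' equations of monotone FBSDEs\\ with jumps and coupled drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study the Isaacs' equation of a stochastic differential game for a scalar forward-backward stochastic differential equation (FBSDE) with jumps. The coefficients are Lipschitz and monotone, and the diffusion and jump coefficients do not depend on the backward variables. Li and Wei stated that the value function is the only viscosity solution in a class containing all continuous functions of polynomial growth. We show that this fails for every nonzero L\'evy measure, and we determine how much growth the comparison principle tolerates. For functions of polynomial growth with $\mathrm{sgn}(x)w\geq-C|x|\gamma(|x|)$, where $\gamma$ is continuous and nondecreasing, comparison holds for all such equations if and only if $\int^\infty dr/(r\gamma(r))=\infty$. For pure jump noise of bounded variation the exact condition is $\int^\infty dr/(r\sqrt{\gamma(r)})=\infty$. The second condition is also necessary for uniqueness. So is the first one, if the L\'evy measure is infinite and a Brownian term is allowed.

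\bigskip
\noindent\textbf{Keyword.} Coupled FBSDEs with jumps, stochastic differential game, Isaacs' equation, viscosity solution, comparison principle, non-uniqueness, Osgood condition, Keller--Osserman condition

\section{Introduction}

Since the work of Pardoux, Peng \cite{PP}, backward stochastic differential equations have been used to represent solutions of nonlinear partial differential equations. When the forward equation depends on the backward one, solvability on an arbitrary time interval is often obtained from the monotonicity condition of Hu, Peng \cite{HP} and Peng, Wu \cite{PW}, which Wu \cite{Wu} carried over to equations with jumps. The corresponding viscosity solutions were studied by Pardoux, Tang \cite{PT} and Wu, Yu \cite{WY}. Li, Wei \cite{LW} treated zero-sum games for such systems with jumps, and proved that the value functions solve Isaacs' equations with integral-differential operators.

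To identify a value function by its equation, one needs a growth condition. For decoupled systems, Barles, Buckdahn and Pardoux \cite{BBP} proved uniqueness in the class $\Theta$ of continuous functions which are $o(\exp(A\log^2|x|))$ for some $A>0$. Buckdahn, Li \cite{BL} and Buckdahn, Hu and Li \cite{BHL} used this class for games. Li, Wei \cite[Section 5, Remark 5.1]{LW} state uniqueness in $\Theta$ for coupled systems whose diffusion and jump coefficients do not depend on the backward variables. The proof of their Lemma 5.1, however, uses that both compared functions are Lipschitz in $x$. The corresponding uniqueness theorems without jumps, by Wu, Yu \cite{WY} and Hu, Ji and Xue \cite{HJX}, concern Lipschitz solutions. For infinite horizon games with jumps, Luo, Wei and Wen \cite{LWW} recently proved comparison for functions of linear growth, one of which is Lipschitz. We ask how far beyond linear growth one can go in the coupled case.

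More precisely, we consider the system of \cite[Section 5]{LW}, with real-valued $X$ and $Y$:
\begin{equation}\label{fbsde}
\left\{\begin{array}{lll}
dX_s&=&b(s,X_s,Y_s,Z_s,u_s,v_s)ds+\sigma(s,X_s,u_s,v_s)dB_s+\int_Eh(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\\[1mm]
dY_s&=&-f(s,X_s,Y_s,Z_s,\int_EK_s(e)l(e)\lambda(de),u_s,v_s)ds+Z_sdB_s+\int_EK_s(e)\tilde\mu(ds,de),\\[1mm]
X_t&=&x,\qquad Y_T=\Phi(X_T).
\end{array}\right.
\end{equation}
We call the coefficients \emph{admissible} if they satisfy the Lipschitz and monotonicity assumptions (H2.1), (H2.2) below, which are those of \cite{LW}. Throughout, $\gamma:[1,\infty)\to[1,\infty)$ is continuous and nondecreasing. By $\Theta_\gamma$ we denote the set of all $w\in C([0,T]\times\R)$ of polynomial growth such that, for some $C$,
\[
\mathrm{sgn}(x)\,w(t,x)\geq-C|x|\gamma(|x|),\qquad t\in[0,T],\ |x|\geq1.
\]
Thus $\Theta_\gamma\subset\Theta$. We introduce two conditions, of Osgood and of Keller--Osserman type:
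\[
\mathbf{(O)}\quad\int_1^\infty\frac{dr}{r\gamma(r)}=\infty,
\qquad\qquad
\mathbf{(KO)}\quad\int_1^\infty\frac{dr}{r\sqrt{\gamma(r)}}=\infty.
\]
For $\gamma(r)=(1+\log r)^p$ they mean $p\leq1$ and $p\leq2$, respectively. We say that the L\'evy measure $\lambda$ has bounded variation if $\int_E(1\wedge|e|)\lambda(de)<\infty$. Fix $T>0$ and $\lambda\neq0$. Theorems \ref{th-comp}, \ref{th-sub}, \ref{th-KO} and \ref{th-O} give the following.
\begin{itemize}
\item[(a)] The comparison principle holds in $\Theta_\gamma$ for all admissible coefficients if and only if (O) holds. If $\lambda(E)=\infty$, the same is true for uniqueness.
\item[(b)] If $\lambda$ has unbounded variation, (O) remains necessary for the comparison principle when only coefficients with $\sigma\equiv0$ are considered.
\item[(c)] If $\lambda$ has bounded variation, the comparison principle holds in $\Theta_\gamma$ for all admissible coefficients with $\sigma\equiv0$ if and only if (KO) holds. The same is true for uniqueness.
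\item[(d)] For every $p>2$ there is an admissible equation without controls which has a second classical solution of size $O(|x|\log^p|x|)$. In particular, $\Theta$ is not a uniqueness class.
\end{itemize}
The existence of the value under Isaacs' condition in \cite{LW} is not affected, since both value functions are Lipschitz. The cases in which we do not know the exact condition for uniqueness are listed in Remark \ref{re-open}.

The two integrals have a simple interpretation. Through the term $b(t,x,w)Dw$, a front of height $r\gamma(r)$ at distance $r$ may arrive from infinity. Noise of unbounded variation lets the whole front travel at a speed comparable to its height. Noise of bounded variation only allows the speed $r\sqrt{\gamma(r)}$. The integrals are the corresponding travel times. The main difficulty is to obtain exact solutions: by monotonicity higher levels travel faster, while the growth bound requires the front to leave its higher levels behind.

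Integral tests for uniqueness classes go back to T\"acklind \cite{Ta}. For first order conservation laws, non-uniqueness of unbounded entropy solutions and uniqueness classes of power type were studied by Goritskii, Panov \cite{GP} and Panov \cite{Pa}. Dabkowski, Kiselev, Silvestre and Vicol \cite{DKSV} found that the same distinction between bounded and unbounded variation governs shock formation for the periodic nonlocal Burgers equation. We use the doubling argument of \cite{BBP,LW} in Lemma \ref{le-lin}, and the method of Ishii, Lions \cite{IL} in Lemma \ref{le-reg}.

The plan is the following. Section 2 contains the assumptions and the known results that we need. In Section 3 we prove the comparison theorem. Section 4 shows that (O) is necessary for comparison, and Section 5 constructs the second solutions. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson random measure on $[0,T]\times E$, $E=\R^{d'}\setminus\{0\}$, with compensator $dt\,\lambda(de)$, and let $\tilde\mu$ be the compensated measure. We put $\rho(e)=1\wedge|e|$ and assume $\int_E\rho^2d\lambda<\infty$. The controls take their values in compact metric spaces $U$ and $V$. The letter $C$ denotes constants which may change from line to line.

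\subsection{Monotone FBSDEs with jumps}

\begin{description}
\item[(H2.1)] The coefficients are deterministic, measurable, and continuous in $(t,u,v)$. The functions $b,\sigma,f,\Phi$ are uniformly Lipschitz in $(x,y,z,k)$, and $f$ is nondecreasing in $k$. Moreover,
\[
0\leq l\leq C\rho,\qquad|h(t,0,u,v,\cdot)|\leq C\rho,\qquad|h(t,x,u,v,\cdot)-h(t,\bar x,u,v,\cdot)|\leq C\rho|x-\bar x|.
\]
\item[(H2.2)] There are $\beta_1,\mu_1>0$ such that, for all $(t,u,v)$ and all $(x,y,z,k)$, $(\bar x,\bar y,\bar z,\bar k)$ in $\R^{2+d}\times L^2(\lambda)$,
\[
-\hat f\hat x+\hat b\hat y+\hat\sigma\cdot\hat z+\int_E\hat h\hat k\,d\lambda\leq-\beta_1\hat x^2,\qquad\hat\Phi\hat x\geq\mu_1\hat x^2.
\]
A hat denotes the difference of the values at the two points, and $f$ is evaluated at $\int_Ekl\,d\lambda$.
\end{description}
These are the assumptions (H2.2), (H2.3), (H3.1) of \cite{LW} for the system (\ref{fbsde}), with the normalization $G=1$ used there. Under them (\ref{fbsde}) has a unique square integrable solution \cite{Wu}. The payoff of the game is $Y_t$, and $W$ denotes the lower value function, defined with nonanticipative strategies as in \cite{LW}. We shall also consider the assumption
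\begin{description}
\item[(BV)] $\sigma\equiv0$ and $\int_E\rho\,d\lambda<\infty$.
\end{description}

\begin{lemma}\label{le-str}
Under {\rm(H2.1), (H2.2)}, the drift $b$ does not depend on $z$ and is nonincreasing in $y$. Moreover, $\mathrm{sgn}(x)h(t,x,u,v,e)\geq-C$ for $\lambda$-a.e.\ $e$.
\end{lemma}

\begin{proof}
For $\hat x=0$, (H2.2) gives $b(t,x,y,z,u,v)\leq b(t,x,\bar y,\bar z,u,v)$ for all $y>\bar y$ and all $z,\bar z$. Letting $y\downarrow\bar y$ shows that $b$ does not depend on $z$.

Now let $\hat x>0$, $\hat y=0$, $\hat z=0$, $\bar k=0$ and $k=-N1_A$, where $A\subset\{\hat h<0\}$ has finite measure. Since $f$ is nondecreasing in $k$, we have $\hat f\leq C\hat x$. Hence $N\int_A|\hat h|d\lambda\leq C\hat x^2$ for all $N$, so $\hat h\geq0$ a.e. It remains to take one of $x,\bar x$ equal to $0$.
\end{proof}

\subsection{Viscosity solutions}

For $\Delta:E\to\R$ we set
\[
H(t,x,y,p,A,\Delta,u,v)=\frac12|\sigma|^2A+p\,b(t,x,y,u,v)+\int_E(\Delta-ph)d\lambda+f\Big(t,x,y,p\sigma,\int_E\Delta\,l\,d\lambda,u,v\Big),
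\]
where $\sigma,h$ are evaluated at $(t,x,u,v)$. Note that $H$ is nondecreasing in $A$ and $\Delta$. The \emph{increment} of a function $w$ at $(t,x)$ is $\Delta w(e)=w(t,x+h(t,x,u,v,e))-w(t,x)$. The lower Isaacs' equation is
\begin{equation}\label{isaacs}
\partial_tw+\sup_{u\in U}\inf_{v\in V}H(t,x,w,Dw,D^2w,\Delta w,u,v)=0\ \mbox{ on }[0,T)\times\R,\qquad w(T,\cdot)=\Phi.
\end{equation}
All our results and proofs also apply to the upper equation, in which $\sup$ and $\inf$ are interchanged.

\begin{definition}\label{def}
A function $w\in C([0,T]\times\R)$ is a viscosity subsolution of (\ref{isaacs}) if $w(T,\cdot)\leq\Phi$ and the following holds. Whenever $\varphi\in C^{1,2}$ and $w-\varphi$ has a local maximum at $(t,x)$, $t<T$, we have
\[
\partial_t\varphi+\sup_u\inf_vH\big(t,x,w,D\varphi,D^2\varphi,1_{\{|e|<\varsigma\}}\Delta\varphi+1_{\{|e|\geq\varsigma\}}\Delta w,u,v\big)\geq0
\]
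at $(t,x)$, for all small $\varsigma>0$. Supersolutions are defined with minima and reversed inequalities. A solution is both a subsolution and a supersolution.
\end{definition}

As usual, smoother test functions lead to the same notion. Also, if the viscosity inequalities hold on $(t_*,t_*+\varepsilon)\times\R$, then they hold at time $t_*$; this is seen by adding the penalty $\eta/(t-t_*)$ and letting $\eta\downarrow0$.

We recall three known results. The first one is taken from \cite{LW} (Lemma 3.3, Theorems 3.2 and 4.1, and the beginning of Section 5).

\begin{lemma}\label{le-W}
Under {\rm(H2.1), (H2.2)}, $W$ is a viscosity solution of (\ref{isaacs}), and it is Lipschitz in $x$, uniformly in $t$.
\end{lemma}

The second one is a special case of the nonlocal Jensen--Ishii lemma; see \cite[Theorem 2.2]{JK} and \cite{BI}.

\begin{lemma}\label{le-JI}
Let $w_1$ be a subsolution and $w_2$ a supersolution. Let $\varphi(t,x,y)=\chi(t,x)+|x-y|^2/\varepsilon$, with $\chi$ smooth. Suppose that $w_1(t,x)-w_2(t,y)-\varphi$ attains its maximum over $(t_0,t_1)\times\R^2$ at $(t,x,y)$, and put $p=2(x-y)/\varepsilon$. Then for every small $\varsigma>0$ there are $A_1,A_2\in\R$ such that $A_1\xi_1^2-A_2\xi_2^2\leq C\varepsilon^{-1}(\xi_1-\xi_2)^2$ on $\R^2$, with an absolute constant $C$, and
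\[
-\partial_t\chi\leq\sup_{u,v}\big\{H(t,x,w_1,p+D\chi,A_1+D^2\chi,\Delta_1,u,v)-H(t,y,w_2,p,A_2,\Delta_2,u,v)\big\}.
\]
Here $\Delta_1,\Delta_2$ are the increments of $w_1,w_2$ for $|e|\geq\varsigma$, and those of $\varphi(t,\cdot,y)$, $-\varphi(t,x,\cdot)$ for $|e|<\varsigma$.
\end{lemma}

The third one combines the comparison principle and Perron's method for local equations; see \cite{CIL,GGIS}.

\begin{lemma}\label{le-loc}
Let $F:\R^3\to\R$ be Lipschitz and nondecreasing in its last variable, and let $\psi_0$ be bounded and uniformly continuous. Then the problem $\psi_\theta=F(\psi,\psi_\xi,\psi_{\xi\xi})$, $\psi(0,\cdot)=\psi_0$, has a bounded uniformly continuous viscosity solution on every finite time interval. It lies above each bounded upper semicontinuous subsolution with initial value $\leq\psi_0$, and below each bounded lower semicontinuous supersolution with initial value $\geq\psi_0$.
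\end{lemma}

\section{Viscosity solutions of Isaacs' equation: Comparison Theorem}

\begin{theorem}\label{th-comp}
Assume {\rm(H2.1), (H2.2)}. Suppose that {\rm(O)} holds, or that {\rm(BV)} and {\rm(KO)} hold. If $w_1\in\Theta_\gamma$ is a viscosity subsolution and $w_2\in\Theta_\gamma$ a viscosity supersolution of (\ref{isaacs}), then $w_1\leq W\leq w_2$. In particular, $W$ is the only viscosity solution in $\Theta_\gamma$.
\end{theorem}

The proof rests on two lemmas. The first one follows the usual doubling argument and is proved in the Appendix.

\begin{lemma}\label{le-lin}
Assume {\rm(H2.1), (H2.2)}. Let $w$ be a subsolution with $w(t_1,\cdot)\leq W(t_1,\cdot)$ and $w\leq C(1+|x|)$ on $[t_0,t_1]\times\R$. Then $w\leq W$ on $[t_0,t_1]\times\R$.
\end{lemma}

\begin{lemma}\label{le-PL}
Under the assumptions of Theorem \ref{th-comp}, let $w\in\Theta_\gamma$ be a subsolution. There is $\delta>0$ such that, for every $t_1\in(0,T]$ with $w(t_1,\cdot)\leq W(t_1,\cdot)$, we have $w\leq C(1+|x|)$ on $[(t_1-\delta)^+,t_1]\times\R$.
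\end{lemma}

\begin{proof}
We proceed in four steps.

(1). \emph{Reductions.} Fix an integer $q\geq1$ and $C_1\geq1$ with $|w|\leq C_1|x|^q$ for $|x|\geq1$. The function
\[
\tilde\gamma(r)=2q\int_1^\infty\min\{\gamma(r\theta),(r\theta)^q\}\,\theta^{-2q-1}d\theta
\]
satisfies $\min\{\gamma(r),r^q\}\leq\tilde\gamma(r)\leq\gamma(r^2)+2$; for the upper bound, split the integral at $\theta=r$. Hence $w\in\Theta_{\tilde\gamma}$, and $\tilde\gamma$ inherits (O) or (KO). Moreover, $\tilde\gamma$ is nondecreasing and $r^{-2q}\tilde\gamma(r)$ is nonincreasing. So we may assume
\begin{equation}\label{reg}
\gamma\in C^1,\qquad0\leq r\gamma'(r)\leq2q\gamma(r).
\end{equation}

Put $n=2q+2$, $\tau=t_1-t$ and $r=|x|$. We treat the two half-lines separately, and regard $w$ as a function of $(\tau,r)$ on each of them. By Lemma \ref{le-str} there are $r_0\geq2$ and $C_0\geq1$ such that a.e.\ jump from $r\geq r_0$ lands on the same half-line, at a point $r'\geq1$ with $|r'-r|\leq C_0\rho r$. Choose $A\geq1$ such that, at all times, $w\leq Ar$ for $1\leq r\leq r_0$ and $W\leq Ar$ for $r\geq1$. We use barriers of the form
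\[
\chi(\tau,r)=A(1+\tau/\delta)r+\psi(\tau,r),\qquad0\leq\tau\leq\delta\wedge t_1,\quad r\geq1.
\]
Below, $C$ may depend on $w$ and $A$, but not on $t_1$, $\delta$ or the parameters $K,\alpha,\eta$.

(2). \emph{The half-line $x>0$.} Let $\psi=a(\tau)r^n$, with $a>0$ to be chosen. We claim that $w<\chi+1$. Otherwise there is a first time $\tau_1>0$ at which $\max_r(w-\chi)=1$. For small $\eta>0$ the function $w-\chi-\eta/(\tau_1-\tau)$ has a positive maximum over $\{\tau<\tau_1,\ r\geq1\}$. At the maximum point we have $\tau>0$ and $r>r_0$, the value $y$ of $w$ lies in $(\chi,\chi+1]$, and $\Delta w\leq\Delta\chi$.

Since $b$ is nonincreasing in $y$, we have $bD\chi\leq Cr\chi_r$ if $x>0$. If $x<0$, we only have $bD\chi\leq C(r+y)\chi_r$. All the other terms of $H$ are at most $C\chi$. Thus Definition \ref{def} gives
\begin{equation}\label{touch}
Ar/\delta+a'r^n\leq C(r+\psi)+Cy\chi_r1_{\{x<0\}}.
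\end{equation}
For $x>0$ take $a=\alpha e^{K\tau}$. Then (\ref{touch}) is impossible if $\delta$ is small and $K$ is large. This proves the claim, and $\alpha\downarrow0$ gives $w\leq2Ar+1$.

(3). \emph{The half-line $x<0$ under {\rm(O)}.} We repeat step (2) with
\[
a'=Ka\,\gamma(C_1/a),\qquad a(0)=\alpha.
\]
By (O), this solution exists on $[0,T]$ for small $\alpha$, and it tends to $0$ uniformly as $\alpha\downarrow0$. At the maximum point $ar^n\leq y\leq C_1r^q$, so $r\leq C_1/a$ and $y\leq Cr\gamma(C_1/a)$. Also $y\leq3Ar+\psi$. Therefore
\[
y\chi_r\leq2Ay+n\psi y/r\leq Cr+C\gamma(C_1/a)\psi.
\]
Again (\ref{touch}) is impossible for small $\delta$ and large $K$, and we get $w\leq2Ar+1$.

(4). \emph{The half-line $x<0$ under {\rm(BV)} and {\rm(KO)}.} Now we work in a shrinking region $1\leq r\leq s(\tau)$, where
\[
s'=-Ks\sqrt{\gamma(s)},\qquad s(0)=1/\alpha.
\]
By (KO), $s\to\infty$ uniformly on $[0,T]$ as $\alpha\downarrow0$. For $\eta\geq0$ and $\zeta=r/s$ we put
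\[
\psi^\eta=s\sqrt{\gamma(s)}\,F_\eta(\zeta),\qquad F_\eta(\zeta)=\zeta^n\Big(1+\frac{\eta}{1-\zeta}+\int_E\frac{\rho^2}{\rho+1-\zeta}\,d\lambda\Big),
\]
and we denote the corresponding barrier by $\chi^\eta$. By (BV), $F_0$ is continuous on $[0,1]$ and $F_0\leq C\zeta^n$.

We claim that $w<\chi^0+1$ in the region. Otherwise, let $\tau_1$ be the first time at which equality occurs. For small $\eta>0$ the function $w-\chi^\eta-\eta/(\tau_1-\tau)$ has a positive maximum over $\{\tau<\tau_1,\ 1\leq r<s\}$, at a point with $\tau>0$ and $r>r_0$. Write $\chi,\psi,F$ for $\chi^\eta,\psi^\eta,F_\eta$, and set $P=\sqrt{\gamma(s)}\,r\psi_r$. From $\zeta F'\geq nF$ and (\ref{reg}) we obtain $\psi\leq P$ and
\[
\psi_\tau=Ks\gamma(s)\Big(\zeta F'-\Big(1+\frac{s\gamma'(s)}{2\gamma(s)}\Big)F\Big)\geq\frac K2s\gamma(s)\zeta F'=\frac K2P.
\]
By (BV), the subsolution inequality implies
\begin{equation}\label{touch2}
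Ar/\delta+\frac K2P\leq C(r+y)(1+\chi_r)+C\int_E\Delta^+d\lambda,
\end{equation}
where $\Delta$ is the mixed increment of Definition \ref{def}. Since $0<y\leq\chi^0+1$, we have both $y\leq3Ar+\psi$ and $y\leq C\sqrt{\gamma(s)}\,r$. Hence the first term on the right is at most $C(r+P)$.

For the second term, consider first the $e$ with $C_0\rho\zeta\leq(1-\zeta)/2$. They include all $|e|<\varsigma$ if $\varsigma$ is small. Every $\zeta'$ between $\zeta$ and $r'/s$ satisfies $\zeta'\leq(1+C_0)\zeta$ and $1-\zeta'\geq(1-\zeta)/2$, whence $F'(\zeta')\leq CF'(\zeta)$. The jump stays in the region, so $\Delta\leq\Delta\chi\leq C\rho r\chi_r$. These $e$ contribute at most $C(r+P)$.

Other $e$ exist only if $\zeta\geq1/(1+2C_0)$, and they satisfy $\rho\geq(1-\zeta)/(2C_0)$. Their measure is therefore at most
\[
C\int_E\frac{\rho^2}{(\rho+1-\zeta)^2}\,d\lambda\leq C\zeta F'(\zeta).
\]
For them $\Delta\leq w(\tau,r')\leq Cs\gamma(s)$, by the growth condition and (\ref{reg}). So they contribute at most $CP$.

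Thus the right side of (\ref{touch2}) is at most $C(r+P)$, which is impossible for small $\delta$ and large $K$. The claim follows. Finally, $\psi^0\leq Cs^{q+1}(r/s)^n\to0$ as $\alpha\downarrow0$, so $w\leq2Ar+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-comp}]
We apply Lemmas \ref{le-PL} and \ref{le-lin} with $t_1=T,\ T-\delta,\ T-2\delta,\dots$, and obtain $w_1\leq W$.

Next, replace each of the coefficients $g=b,\sigma,h,f,\Phi$ by $-g(t,-x,-y,-z,-k,u,v)$. This preserves (H2.1), (H2.2) and (BV). For the new equation, with $\inf_u\sup_v$ in place of $\sup_u\inf_v$, the function $-w_2(t,-x)\in\Theta_\gamma$ is a subsolution and $-W(t,-x)$ is a Lipschitz solution. The two lemmas use only these properties and estimates that are uniform in $(u,v)$. Hence $W\leq w_2$.
\end{proof}

\section{Optimality of the Osgood condition for comparison}

In all our examples we construct a function $w$ such that
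\begin{equation}\label{size}
0\leq w(t,x)-W(t,x)\leq C(1+|x|)\gamma(1\vee|x|),\qquad w\not\equiv W.
\end{equation}
Such a function belongs to $\Theta_\gamma$.

\begin{theorem}\label{th-sub}
Suppose that {\rm(O)} fails. For every $\lambda$ and $T$ there are admissible coefficients for which (\ref{isaacs}) has a viscosity subsolution $w$ satisfying (\ref{size}). If $\int_E\rho\,d\lambda=\infty$, we can take $\sigma\equiv0$.
\end{theorem}

We first remove the strictness in (H2.2) by a linear change of the unknown. Put $\Lambda=\int_El^2d\lambda$. We call \emph{reduced} any coefficients which satisfy (H2.1) and have the form
\begin{equation}\label{red}
b=\Lambda x-c(t,y,u,v),\quad\sigma=\sigma(t,u,v),\quad h=xl(e)+h_0(t,u,v,e),\quad f=\Lambda y+k,\quad\Phi=0,
\end{equation}
with $c$ nondecreasing in $y$.

\begin{lemma}\label{le-shear}
Given reduced coefficients, there are admissible coefficients with the same $\sigma,h,l$ and the following properties. Both value functions equal $W(t,x)=\alpha(t)x$, for some $\alpha>0$. Moreover, $\phi$ is a solution (resp., subsolution) of the reduced equation if and only if $W+\phi$ is a solution (resp., subsolution) of the new equation.
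\end{lemma}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $c$ in $y$. Put $L_1=L+3\Lambda+1$, $\alpha(t)=e^{-L_1t}$, $y_1=y-\alpha x$, and
\[
b^\sharp=\Lambda x-c(t,y_1,u,v),\qquad f^\sharp=\Lambda y_1+k-\alpha\int_Ehl\,d\lambda-\alpha b^\sharp+L_1\alpha x,\qquad\Phi^\sharp=\alpha(T)x.
\]
Then (H2.1) holds, and the substitution $w=\phi+\alpha x$ turns the new equation into the reduced one. Since $\hat c\hat y_1\geq\hat c^2/L$, the left side of the first inequality in (H2.2) equals
\[
-\hat c\hat y_1-2\alpha\hat c\hat x+(3\Lambda-L_1)\alpha\hat x^2\leq(L\alpha+3\Lambda-L_1)\alpha\hat x^2\leq-\alpha(T)\hat x^2.
\]
So (H2.2) holds. For any controls, (\ref{fbsde}) is solved by $(Y,Z,K)=\alpha\,(X,\sigma,h)$, where $X$ solves the forward equation with $y_1=0$. Hence the payoff is always $\alpha(t)x$.
\end{proof}

From now on we use the time $\tau=\delta-t$, where $0<\delta\leq1\wedge T$ is small. We construct reduced coefficients and a function $\phi$ for $\tau\in[0,\delta]$, with $\phi(0,\cdot)=0$. For $\tau<0$ we set $\phi=0$ and keep the coefficients at their values for $\tau=0$. By the observation after Definition \ref{def}, nothing has to be checked at $\tau=0$, at $\tau=\delta$, or at isolated times in between.

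\begin{proof}[Proof of Theorem \ref{th-sub}]
Take $U=\{0,1\}$, let $V$ be a point, and put $l=0$, $c=y$, $\sigma=u\sigma_0$, $h_0=u\rho$. Here $\sigma_0=0$ if $\int_E\rho\,d\lambda=\infty$, and $|\sigma_0|=1$ otherwise. The reduced equation is
\[
\phi_\tau=-\phi\phi_x+(\mathcal L\phi)^+,\qquad\mathcal L\phi=\frac12|\sigma_0|^2\phi_{xx}+\int_E\big(\phi(x+\rho)-\phi(x)-\rho\phi_x\big)d\lambda.
\]
We have $\mathcal Le^{-kx}=k\Pi(k)e^{-kx}$, where
\[
\Pi(k)=\frac12|\sigma_0|^2k+\int_E\frac{e^{-k\rho}-1+k\rho}{k}\,d\lambda.
\]
By the choice of $\sigma_0$, the function $\Pi$ increases continuously and strictly to $\infty$.

Let $g(r)=4\int_{r/4}^{r/2}\gamma$ for $r\geq4$. This is an increasing $C^1$ function with $r\gamma(r/4)\leq g(r)\leq r\gamma(r/2)$. For small $\delta$, define $s(\tau)\geq4$ by $\int_s^\infty dr/g(r)=\tau$, and put $m=g(s)=-s'$. Choose a continuous nondecreasing function $\ell_0:(0,\delta]\to(0,1]$ with $\Pi(1/\ell_0)\geq m+1$. Then $\ell(\tau)=\int_0^\tau\ell_0$ satisfies $\ell\leq\ell_0$, $0<\ell'\leq1$ and $\Pi(1/\ell)\geq m+1$. We set
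\[
\xi=x+s(\tau),\qquad P=2me^{-\xi/\ell},\qquad\phi=\min\{m,(P-m)^+\}.
\]
The function $\phi$ vanishes for $x\geq1-s$. So it is continuous at $\tau=0$, and $\phi\leq2|x|\gamma(|x|)$ on its support.

We check the subsolution property. For $\xi<0$ we have $\phi_x=0$ and $\phi_\tau=m'\leq0$. For $\xi>\ell\log2$ we have $\phi=0$. At $\xi=\ell\log2$ no test function touches $\phi$ from above. For $0<\xi<\ell\log2$ we have $-\phi\phi_x\geq0$ and
\[
\phi_\tau\leq\frac{m+1}{\ell}P\leq\mathcal LP\leq\mathcal L\phi,
\]
because $\phi\geq P-m$ on $\{\xi\geq0\}$. Finally, if $\varphi$ touches $\phi$ from above at $\xi=0$, differentiation along this curve gives $\varphi_\tau+\phi\varphi_x=\varphi_\tau+m\varphi_x=m'\leq0$. Lemma \ref{le-shear} completes the proof.
\end{proof}

\section{Viscosity solutions of Isaacs' equation: Non-uniqueness Theorems}

\subsection{The Keller--Osserman condition}

\begin{theorem}\label{th-KO}
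Suppose that $\lambda\neq0$ and that {\rm(KO)} fails. For every $T$ there are admissible coefficients without controls, with $\sigma\equiv0$ and with $h$ supported by a set of finite $\lambda$-measure, for which (\ref{isaacs}) has a classical solution $w\in C^1([0,T]\times\R)$ satisfying (\ref{size}).
\end{theorem}

\begin{proof}
Take $l=1_{\{|e|\geq\varepsilon_0\}}$, with $\varepsilon_0>0$ so small that $\Lambda>0$, and take $\sigma=0$, $h_0=0$ in (\ref{red}). The reduced equation is $\phi_\tau=-c(\tau,\phi)\phi_x+2\Lambda\phi(\tau,2x)-\Lambda\phi$. With $r=-x$, $\phi(\tau,x)=e^{-\Lambda\tau}\psi(\tau,r)$ and $c(\tau,y)=\tilde c(\tau,e^{\Lambda\tau}y)$, it becomes
\begin{equation}\label{psi}
\psi_\tau=\tilde c(\tau,\psi)\psi_r+2\Lambda\psi(\tau,2r),\qquad\psi(0,\cdot)=0.
\end{equation}
We shall write $\psi=J+I$, where $J$ is a prescribed front and $I$ is the part created by the jumps. Then we define $\tilde c$ by the equation, and show that it is nondecreasing and Lipschitz in $y$.

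(1). \emph{Regularization of $\gamma$.} Put $\epsilon(\theta)=2\theta^{-2}\int_0^\theta\theta'\gamma(e^{\theta'})^{-1/2}d\theta'$. This function is $C^1$, nonincreasing and integrable on $(0,\infty)$. Moreover, $\gamma(e^\theta)^{-1/2}\leq\epsilon(\theta)\leq1$, and $\theta^2\epsilon(\theta)$ is nondecreasing. Hence $\Gamma(r)=\epsilon(\log(r+e^8))^{-2}$, $r\geq0$, satisfies
\begin{equation}\label{Gam}
1\leq\Gamma(r)\leq C\gamma(1\vee r),\qquad0\leq r\Gamma'\leq\frac12\Gamma,\qquad\Gamma(r^2)\leq16\Gamma(r),\qquad\int_1^\infty\frac{dr}{r\sqrt{\Gamma(r)}}<\infty.
\end{equation}
Define $s(\tau)$ by $\int_s^\infty dr/(r\sqrt{\Gamma(r)})=\tau$, and put $m=-s'=s\sqrt{\Gamma(s)}$. For small $\delta$, both $s$ and $m/s$ are as large as we wish, and $m\leq s^2$. For $1<\theta\leq2$, the time in which $s(\cdot)$ decreases from $\theta s$ to $s$ is at least $2^{-1/4}(\log\theta)s/m$. In particular,
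\begin{equation}\label{sm}
s/\delta\leq2m.
\end{equation}

(2). \emph{The front.} Let $\kappa\in(0,\frac14]$. In steps (2)--(4) the constants $C$ do not depend on $\kappa$ and $\delta$. For $\zeta\geq0$ put
\[
Q(\zeta)=\int_0^\zeta\frac{d\zeta'}{\Gamma(\zeta')},\qquad\omega(\xi)=\frac{\sqrt\xi}{1+\sqrt\xi},\qquad R(\tau,\zeta)=s+\kappa s\,\omega(\zeta/m)+(2-\tau/\delta)Q(\zeta).
\]
By (\ref{Gam}), $\zeta/\Gamma(\zeta)\leq Q(\zeta)\leq\min\{\zeta,2\zeta/\Gamma(\zeta)\}$. We write $\xi=\zeta/m$. From $1/\omega'=2\sqrt\xi(1+\sqrt\xi)^2$ we get
\begin{equation}\label{om}
\xi\omega'=\frac12\omega(1-\omega),\qquad4\omega'^2\leq-\omega''\leq\frac{3\omega'}{2\xi},\qquad\omega'\geq\frac1{8\sqrt\xi}\ \mbox{ for }\xi\leq1.
\end{equation}

Let $J(\tau,\cdot)$ be the inverse of $R(\tau,\cdot)$ on $[s,\infty)$, and let $J=0$ for $r\leq s$ and for $\tau=0$. The function $R$ is concave in $\zeta$, with $R_\zeta(\tau,0+)=\infty$. So $J$ is $C^1$, and it is convex and nondecreasing in $r$. Since $J\leq r\Gamma(J)$ and $J_r\leq\Gamma(J)$ for $r\geq s$, (\ref{Gam}) gives $J\leq Cr^2$, and then
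\begin{equation}\label{J}
J\leq Cr\Gamma(r),\qquad J_r\leq C\Gamma(r),\qquad r\geq0.
\end{equation}

With $\beta=1+s\Gamma'(s)/(2\Gamma(s))\in[1,\frac54]$, the speed of the level $\zeta$ is
\[
a:=-R_\tau=m\Big(1+\kappa\Big(1-\frac\beta2\Big)\omega+\kappa\frac\beta2\omega^2\Big)+\frac{Q(\zeta)}\delta.
\]
Put $M(\tau,r)=m+r/\delta$. At $r=R(\tau,\zeta)$ we have $\frac12(r-\frac54s)\leq Q(\zeta)\leq r$. Together with (\ref{sm}) and (\ref{om}), this yields
\begin{equation}\label{a}
\frac M4\leq a\leq2M,\qquad\frac1{\delta\Gamma(\zeta)}\leq a_\zeta\leq\frac1\xi+\frac1\delta,\qquad\frac a\zeta\leq\frac2\xi+\frac1\delta.
\end{equation}
For $r>s$ we have $J_\tau=aJ_r$, and therefore $J_{r\tau}\geq aJ_{rr}\geq0$.

(3). \emph{The part created by the jumps.} Define
\[
I(\tau,r)=\sum_{j\geq1}\frac{(2\Lambda)^j}{(j-1)!}\int_0^\tau(\tau-\tau')^{j-1}J(\tau',2^jr)\,d\tau',\qquad\psi=J+I.
\]
By (\ref{J}) the series can be differentiated once termwise. The function $\psi$, extended by $0$ to $\tau<0$, is $C^1$, and
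\begin{equation}\label{I}
I_\tau=2\Lambda\psi(\tau,2r),\qquad0\leq\psi\leq C|r|\Gamma(|r|).
\end{equation}
Also, $I$ is convex in $r$, and $I_r$ is absolutely continuous in $r$. Inequalities involving $I_{rr}$ are meant a.e.

Fix $\tau$ and $r\geq s=s(\tau)$. At the points $(\tau',2^jr)$ with $\tau'\leq\tau$ and $J>0$ we have $a\geq M(\tau,r)/4$. So
\[
\int_0^\tau J_{rr}(\tau',2^jr)d\tau'\leq\frac{4J_r(\tau,2^jr)}{M(\tau,r)}.
\]
Summing over $j$, and using $M\geq m\vee r$ and (\ref{Gam}), we obtain
\begin{equation}\label{Irr}
0\leq I_{rr}\leq\frac{C\Gamma(r)}M\leq\frac{C\Gamma(m)}m\leq\frac{Cm}{s^2},\qquad r\geq s.
\end{equation}

We also need lower bounds. If $s\leq s(\tau')\leq\frac54s$, then $Q(J(\tau',2s))\geq s/5$, and hence $J(\tau',2s)\geq s\Gamma(s)/C=m^2/(Cs)$. These times $\tau'$ form an interval of length at least $s/(Cm)$. Moreover, $a\leq Cm$ at all points $(\tau',2s)$ with $\tau'\leq\tau$ and $J>0$, by (\ref{sm}) and (\ref{a}). Keeping only the term $j=1$, we get
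\begin{equation}\label{Ir}
I(\tau,s)\geq\frac mC,\qquad I_r(\tau,r)\geq I_r(\tau,s)\geq\frac{J(\tau,2s)}{Cm}\geq\frac m{Cs},\qquad r\geq s.
\end{equation}

(4). \emph{The drift is monotone.} For $r\geq s$ define $\tilde c(\tau,\psi(\tau,r))=J_\tau/\psi_r$, and put $\tilde c(\tau,y)=0$ for $y\leq I(\tau,s)$. Then (\ref{psi}) holds, by (\ref{I}). The function $\tilde c$ is continuous for $\tau>0$, because $\psi_r>0$ for $r\geq s$ and $J_\tau=0$ at $r=s$. Since $I(\tau,s)\to\infty$ as $\tau\downarrow0$, it extends continuously by $\tilde c(0,\cdot)=0$.

We parametrize $r>s$ by $\zeta=J$, and put $D=1+I_rR_\zeta$. Then $y=\psi$ satisfies $dy/d\zeta=D$, and $\tilde c=a/D$. Consequently,
\begin{equation}\label{cy}
D^3\,\tilde c_y=a_\zeta D+aI_r|R_{\zeta\zeta}|-aI_{rr}R_\zeta^2.
\end{equation}
Write $R_\zeta=R_1+R_2$, where $R_1=\kappa(s/m)\omega'(\xi)$ and $R_2=(2-\tau/\delta)/\Gamma(\zeta)$. By (\ref{om}), $|R_{\zeta\zeta}|\geq4R_1^2/(\kappa s)$. By (\ref{Irr}) and (\ref{Ir}), $I_{rr}\leq CI_r/s$. We now fix $\kappa$ so small that
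\[
I_r|R_{\zeta\zeta}|\geq4I_{rr}R_1^2.
\]
Then $\tilde c_y\geq0$ wherever $R_2\leq R_1$. For small $\delta$ this covers all $\zeta\leq m$, since there
\[
R_2\leq\frac2{\sqrt\xi\,\Gamma(m)}\leq\frac2{\sqrt\xi}\Big(\frac sm\Big)^2\leq\frac{\kappa s}{8m\sqrt\xi}\leq R_1.
\]
If $R_2>R_1$, we thus have $\zeta>m$, so $r\leq4\zeta$, and $R_\zeta\leq4/\Gamma(\zeta)$. By (\ref{a}) and (\ref{Irr}), for small $\delta$,
\[
aI_{rr}R_\zeta^2\leq\frac{C\Gamma(r)}{\Gamma(\zeta)^2}\leq\frac C{\Gamma(\zeta)}\leq a_\zeta.
\]
So $\tilde c_y\geq0$ in this case too. We fix such a $\delta$.

(5). \emph{The drift is Lipschitz.} By (\ref{Gam}) and (\ref{om}), $|R_{\zeta\zeta}|\leq3R_\zeta/(2\zeta)$. Hence (\ref{cy}) and (\ref{a}) give
\[
\tilde c_y\leq\frac1{D^2}\Big(a_\zeta+\frac{3a}{2\zeta}\Big)\leq\frac1{D^2}\Big(\frac4\xi+\frac3\delta\Big).
\]
We always have $D\geq1$. For $\xi\leq1$ we also have $D\geq I_rR_1\geq\kappa/(C\sqrt\xi)$. So $\tilde c_y$ is bounded, uniformly in $\tau$.

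The coefficients are therefore reduced, and Lemma \ref{le-shear} applies. The bound (\ref{size}) follows from (\ref{Gam}) and (\ref{I}).
\end{proof}

\subsection{The Osgood condition}

\begin{theorem}\label{th-O}
Suppose that $\lambda(E)=\infty$ and that {\rm(O)} fails. For every $T$ there are admissible coefficients for which (\ref{isaacs}) has a viscosity solution $w$ satisfying (\ref{size}). In this example each player has two actions, Isaacs' condition holds, and $\sigma,h$ are bounded and do not depend on $x$.
\end{theorem}

The solution is built from cycles, numbered by $n$ and run in decreasing order. In the first part of cycle $n$, a thin peak of height at least $2^{n+2}$ travels with speed $2^n$. One player keeps it continuous by means of the Brownian motion, and the other one opens a long valley behind it. In the second part, a burst of small jumps halves both the peak and the bottom of the valley. We need the following compactness lemma, which is proved in the Appendix.

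\begin{lemma}\label{le-reg}
Let $\nu,M,T_0>0$. Consider a locally uniformly bounded family of continuous functions $\psi$ on $[0,T_0]\times\R$ which satisfy $|\psi_\theta-\nu(\psi_{\xi\xi})^+|\leq M|\psi_\xi|$ in the viscosity sense. Then the functions $\psi(T_0,\cdot)$ are locally equi-Lipschitz. If the functions $\psi(0,\cdot)$ are locally equicontinuous, so is the whole family.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-O}]
(1). \emph{Parameters.} All indices below are large. Let $g(r)=r\gamma(r)$, and put
\[
D_n=g^{-1}(2^n)+2^{3+n/2},\qquad T_n=2^{-n}D_n.
\]
Since $\sum_n2^{-n-1}(g^{-1}(2^{n+1})-g^{-1}(2^n))\leq\int_1^\infty dr/g<\infty$, we have $\sum_nT_n<\infty$. Also, $g(D_n)\geq2^n$ and $D_n-D_{n-1}\geq2^{n/2}+1$.

Choose smooth nonincreasing functions $\chi_j$, equal to $1$ on $(-\infty,-D_j]$ and to $0$ on $[-D_{j-1}-1,\infty)$, with $|\chi_j''|\leq C2^{-j}$. Then
\[
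G_n=\sum_{j>n}2^j\chi_j
\]
is smooth and nonincreasing, has a bounded second derivative, and vanishes on $[-D_n-1,\infty)$.

As $\lambda(E)=\infty$, there are $\varepsilon_n\in(0,1]$ such that $E_n=\{|e|\geq\varepsilon_n\}$ has measure $\Lambda_n\geq2^n$. Put $h_n=\min\{\varepsilon_n,2^{-n}/\Lambda_n\}$. Choose a nonincreasing sequence $\ell_n\in(0,\frac13]$ with $20\ell_{n-1}\leq4^{-n}h_n$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-3]$ and to $0$ on $[-2,\infty)$. Let $\omega$ be smooth, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, with $\omega=1$ on $(-\infty,-2]$, $\omega(0)=4$ and $\omega=0$ on $[2,\infty)$. For $0\leq\theta\leq T_n\leq1$ put
\[
\Psi_n(\theta,\xi)=G_n(\xi)+2^n\chi\Big(\frac{\xi+2^n\theta}{\ell_n}\Big)+2^n\omega\Big(\frac\xi{\ell_n}\Big)+2^{-n}(2+\theta).
\]
Choose $\nu_n\in(0,2^{-n}]$ with $\nu_n\partial_\xi^2\Psi_n\leq2^{-n}$. Finally, let
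\[
c_1^n(y)=\min\{(y-3\cdot2^n)^+,2^n\},\qquad c_2^n(y)=\min\{(2y-2^n)^+,2^n\}.
\]
We denote by $\mathcal K_n$ the set of bounded uniformly continuous functions $\psi_0$ with $0\leq\psi_0\leq\Psi_n(0,\cdot)$ and $\psi_0(0)\geq2^{n+2}$. It contains $2^n\omega(\cdot/\ell_n)$.

(2). \emph{Travel.} In the frame of the peak, the first part of cycle $n$ will be governed by
\begin{equation}\label{travel}
\psi_\theta=\min_{v=1,2}\big\{(2^n-c_v^n(\psi))\,\psi_\xi\big\}+\nu_n(\psi_{\xi\xi})^+,\qquad0<\theta<T_n.
\end{equation}
We first replace $\psi_\xi$ by its truncation to $[-L,L]$, for some $L\geq2^n\|\chi'\|_\infty/\ell_n$. By Lemma \ref{le-loc}, the truncated equation has a solution $\psi\geq0$ for each initial value in $\mathcal K_n$. We claim that
\begin{equation}\label{trav-b}
\psi(\theta,0)\geq2^{n+2},\qquad\psi\leq\Psi_n.
\end{equation}

The function $2^{n+2}1_{\{\xi=0\}}$ is an upper semicontinuous subsolution. Indeed, at $\xi=0$ a test function has zero time derivative, and $c_1^n=c_2^n=2^n$ at the level $2^{n+2}$. This gives the first inequality.

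For the second one we check that $\Psi_n$ is a supersolution. Suppose first that $\chi'((\xi+2^n\theta)/\ell_n)\neq0$. Then $-D_n-1<\xi<-2\ell_n$, so $G_n=0$ and $\omega(\cdot/\ell_n)=1$ near $\xi$. Thus $\Psi_n\leq3\cdot2^n$, $c_1^n(\Psi_n)=0$, the truncation is inactive, and $\partial_\theta\Psi_n=2^n\partial_\xi\Psi_n+2^{-n}$. The action $v=1$ gives the required inequality.

At all other points $\partial_\theta\Psi_n=2^{-n}$, so it suffices to show that the minimum in (\ref{travel}) is nonpositive. This is clear if $\partial_\xi\Psi_n\leq0$. If $\partial_\xi\Psi_n>0$, then $\xi<0$, so $\Psi_n\geq2^n$ and $c_2^n(\Psi_n)=2^n$. Comparison with the minimum of $\Psi_n$ and a large constant now proves (\ref{trav-b}).

Since $\chi((\xi+D_n)/\ell_n)\leq\chi_n(\xi)$, we obtain in particular
\begin{equation}\label{end}
\psi(T_n,\xi)\leq G_{n-1}(\xi)+2^n\omega(\xi/\ell_n)+3\cdot2^{-n}.
\end{equation}

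(3). \emph{Burst.} Let $S_n$ be a sum of independent variables, uniform on $[0,h_n]$, whose number is Poisson with mean $\log2$. Then $P(S_n=0)=\frac12$, and on $(0,\infty)$ the law of $S_n$ has a density bounded by $1/h_n$. We claim that
\begin{equation}\label{burst}
\xi\mapsto\mathbb E[\psi(T_n,\xi+S_n)]\quad\mbox{belongs to }\mathcal K_{n-1}.
\end{equation}
Its value at $0$ is at least $2^{n+1}$, by (\ref{trav-b}). For $\xi\leq-3\ell_{n-1}$ we use $\omega\leq1+3\cdot1_{[-2,2]}$ and get
\[
\mathbb E\,\omega((\xi+S_n)/\ell_n)\leq1+12\ell_n/h_n.
\]
For $\xi>-3\ell_{n-1}$ only the values $S_n\leq5\ell_{n-1}$ contribute, so
\[
\mathbb E\,\omega((\xi+S_n)/\ell_n)\leq\tfrac12\omega(\xi/\ell_n)+20\ell_{n-1}/h_n.
\]
As $\omega(\xi/\ell_n)\leq\omega(\xi/\ell_{n-1})$, in both cases the expectation is at most $\frac12(\chi+\omega)(\xi/\ell_{n-1})+4^{-n}$. Since $G_{n-1}$ is nonincreasing, (\ref{end}) implies (\ref{burst}).

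(4). \emph{The coefficients.} Put $\tau_n=\sum_{j\geq n}(2T_j+\Lambda_j^{-1}\log2)$, and fix $n_0$ so large that $\delta=\tau_{n_0}\leq1\wedge T$. For $n\geq n_0$, cycle $n$ is the interval $[\tau_{n+1},\tau_n]$. Its first part has length $2T_n$, and its second part has length $\Lambda_n^{-1}\log2$. On each part let $\vartheta(\tau)$ be the tent function which vanishes at the ends and equals $1$ at the midpoint. Take $U=\{0,1\}$, $V=\{1,2\}$, $l=0$, a unit vector $\sigma_0$, and
\[
\begin{array}{llll}
c=\vartheta c_v^n(y),&\sigma=u\sqrt{2\nu_n\vartheta}\,\sigma_0,&h_0=0&\mbox{on the first part},\\[1mm]
c=-\Lambda_nh_n\vartheta,&\sigma=0,&h_0=h_n\vartheta1_{E_n}(e)&\mbox{on the second part}.
\end{array}
\]
At $\tau=0$ all three are set equal to $0$. They are continuous in $\tau$, because $c_v^n(y)=0$ for $y\leq2^{n-1}$, and $\nu_n$, $h_n$, $\Lambda_nh_n$ tend to $0$. Moreover, $|h_0|\leq\rho$, and $c$ is nondecreasing and $2$-Lipschitz in $y$. So the coefficients are reduced. The controls $u$ and $v$ occur in separate terms of $H$, also after the transformation of Lemma \ref{le-shear}. Hence Isaacs' condition holds.

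Define $s(\tau)$ by $s(\delta)=D_{n_0-1}+1$, with $s'=-2^n\vartheta$ on the first part of cycle $n$ and $s'=0$ on the second part. Thus $s$ decreases by $D_n$ in cycle $n$, and $s\geq D_{n-1}+1$ throughout this cycle. Put $\xi=x+s(\tau)$.

On the first part, in the variables $\xi$ and $\theta=\int_{\tau_{n+1}}^\tau\vartheta$, the reduced equation is (\ref{travel}). On the second part, which starts at a time $\tau'$, it is
\begin{equation}\label{jump}
\psi_\tau=\Lambda_n\big(\psi(\tau,\xi+h_n\vartheta)-\psi(\tau,\xi)\big).
\end{equation}
This equation is solved by $\mathbb E[\psi(\tau',\xi+\int_{\tau'}^\tau h_n\vartheta\,d\mathcal N)]$, where $\mathcal N$ is a Poisson process of rate $\Lambda_n$. At $\tau=\tau_n$ the integral has the law of $S_n$.

(5). \emph{Passage to the limit.} For $N>n_0$, start at time $\tau_{N+1}$ from an element of $\mathcal K_N$. Run the cycles $N,N-1,\dots,n_0$, with a truncation level $L_N\geq N$ that is large enough for all of them. By steps (2) and (3), the resulting function $\psi^N$ enters cycle $n$ in $\mathcal K_n$. Throughout that cycle,
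\begin{equation}\label{maj}
0\leq\psi^N\leq G_n(\xi)+5\cdot2^n1_{\{\xi\leq1\}}+3\cdot2^{-n}.
\end{equation}
On the first part this follows from (\ref{trav-b}). It persists on the second part, because the right side is nonincreasing in $\xi$.

By Lemma \ref{le-reg} and a diagonal argument, along a subsequence the values at the end of every first part converge locally uniformly. By (\ref{maj}) and dominated convergence, so do the solutions of (\ref{jump}) on every second part. The initial values of every first part are then locally equicontinuous. By Lemma \ref{le-reg} again, a further subsequence converges locally uniformly on $(0,\delta]\times\R$ to a function $\psi$. By the stability of viscosity solutions, $\psi$ solves (\ref{travel}) without truncation. So $\phi(\tau,x)=\psi(\tau,x+s(\tau))$ solves the reduced equation for $\tau>0$. It is not zero, since $\psi(\delta,0)\geq2^{n_0+1}$.

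It remains to read (\ref{maj}) in the variable $x$. If $\xi\leq1$, then $x\leq-D_{n-1}$, so $2^n\leq2g(|x|)$. Similarly, $\chi_j(\xi)\neq0$ implies $2^j\leq2g(|x|)$, whence $G_n(\xi)\leq4g(|x|)$. Thus, in cycle $n$,
\[
0\leq\phi\leq3\cdot2^{-n}\ \mbox{ for }x>-D_{n-1},\qquad0\leq\phi\leq14g(|x|)+1\ \mbox{ for }x\leq-D_{n-1}.
\]
Hence $\phi$ extends continuously by $\phi(0,\cdot)=0$. Lemma \ref{le-shear} gives a solution satisfying (\ref{size}).
\end{proof}

\begin{remark}\label{re-open}
For uniqueness, as opposed to comparison, we have not determined the exact condition in two situations: when $\lambda(E)<\infty$ and a Brownian term is allowed, and when $\sigma\equiv0$ and $\lambda$ has unbounded variation. In both of them {\rm(O)} is sufficient, by Theorem \ref{th-comp}. If $\lambda\neq0$, then {\rm(KO)} is necessary, by Theorem \ref{th-KO}. We also note that the drifts in Theorems \ref{th-KO} and \ref{th-O} depend on time, as the assumptions of \cite{LW} allow.
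\end{remark}

\section{Appendix: Proofs of Lemmas \ref{le-lin} and \ref{le-reg}}

\begin{proof}[Proof of Lemma \ref{le-lin}]
Suppose that $w>W$ somewhere in $(t_0,t_1)\times\R$. Let $K>0$, and put $\chi_0(t,x)=\alpha e^{K(t_1-t)}(1+x^2)$. For small $\alpha,\eta>0$, the maximum $M_\varepsilon$ of
\[
e^{-K(t_1-t)}\Big(w(t,x)-W(t,y)-\chi_0(t,x)-\frac{|x-y|^2}\varepsilon\Big)-\frac\eta{t-t_0}
\]
over $(t_0,t_1]\times\R^2$ is attained at some point $(t,x,y)$, and $M_\varepsilon\geq M_0>0$ for all $\varepsilon\in(0,1]$.

Since $W$ is Lipschitz, $p=2(x-y)/\varepsilon$ is bounded by its Lipschitz constant. So $|x-y|+|x-y|^2/\varepsilon\leq C\varepsilon$, and $t<t_1$ for small $\varepsilon$. Put
\[
\chi=\chi_0+e^{K(t_1-t)}\Big(M_\varepsilon+\frac\eta{t-t_0}\Big),\qquad m=w(t,x)-W(t,y).
\]
At the maximum point we have $m=\chi+|x-y|^2/\varepsilon\geq\chi_0+M_0$, and $-\partial_t\chi\geq K(m-C\varepsilon)$. From $W(t,y)\leq w(t,x)\leq C(1+|x|)$ we also get $|w(t,x)|\leq C(1+|x|)$.

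We apply Lemma \ref{le-JI} and estimate the difference of the two Hamiltonians, uniformly in $(u,v)$. The diffusion terms contribute at most $C(\varepsilon+\chi_0)$. As $b$ does not depend on $z$, the drift terms contribute
\[
p\big(b(t,x,w,u,v)-b(t,y,W,u,v)\big)+D\chi_0\,b(t,x,w,u,v)\leq C(\varepsilon+m+\chi_0).
\]
Let $\hat h$ be the difference of the jump coefficients at $x$ and $y$, so that $|\hat h|\leq C\rho\varepsilon$. For $|e|\geq\varsigma$ the maximum property gives
\[
\Delta_1-\Delta_2\leq\Delta\chi_0+p\hat h+\hat h^2/\varepsilon.
\]
The integrals over $\{|e|<\varsigma\}$ tend to $0$ with $\varsigma$. Hence the difference of the compensated integrals, as well as $\int_E(\Delta_1-\Delta_2)l\,d\lambda$, is at most $C(\varepsilon+\chi_0)+o(1)$. Since $f$ is Lipschitz and nondecreasing in $k$, it contributes at most $C(\varepsilon+m+\chi_0)+o(1)$.

Letting $\varsigma\downarrow0$, we obtain $K(m-C\varepsilon)\leq C(m+\varepsilon)$, where $C$ does not depend on $K,\alpha,\eta,\varepsilon$. For $K>C$ and small $\varepsilon$ this contradicts $m\geq M_0$.
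\end{proof}

\begin{proof}[Proof of Lemma \ref{le-reg}]
Fix $\xi_0\in\R$ and $\theta_0\in(0,T_0)$. Let $A>0$ bound the oscillations of the functions $\psi$ on $[0,T_0]\times[\xi_0-1,\xi_0+1]$. Put $k=(2M+1)/\nu$ and $\omega(r)=K(1-e^{-kr})$. For $|x-\xi_0|\leq1$ and $|y-\xi_0|\leq1$ consider
\[
\psi(\theta,x)-\psi(\theta,y)-\omega(|x-y|)-A\big\{(x-\xi_0)^2+(y-\xi_0)^2+(1-\theta/\theta_0)^2\big\}-\frac\eta{T_0-\theta}.
\]
Suppose that this function has a positive maximum. It is attained at an interior point with $x\neq y$. By \cite[Theorem 8.3]{CIL}, there are elements $(a_1,p_1,A_1)$ and $(a_2,p_2,A_2)$ of the closed parabolic superjet at $(\theta,x)$ and subjet at $(\theta,y)$, respectively, such that
\[
a_1-a_2\geq-2A/\theta_0,\qquad|p_1|,|p_2|\leq\omega'+2A,\qquad A_1,\,-A_2\leq-k\omega'+2A+1.
\]
Here $\omega'=\omega'(|x-y|)\geq Kke^{-2k}$. For large $K$ we thus have $A_1\leq0$, and the two viscosity inequalities give
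\[
-2A/\theta_0\leq-\nu(k\omega'-2A-1)+2M(\omega'+2A)=-\omega'+\nu(2A+1)+4AM.
\]
This is impossible if $K$ is large, depending only on $A,M,\nu$ and a positive lower bound for $\theta_0$. Letting $\eta\downarrow0$, we get
\[
|\psi(\theta_0,\xi)-\psi(\theta_0,\xi_0)|\leq(Kk+A)|\xi-\xi_0|,\qquad|\xi-\xi_0|\leq1.
\]
By continuity this also holds for $\theta_0=T_0$, which proves the first assertion.

Now let $\varepsilon>0$. There is $K_1\geq A$ such that, for all members of the family,
\[
|\psi(\theta_0,\xi)-\psi(\theta_0,\xi_0)|\leq\varepsilon+K_1(\xi-\xi_0)^2,\qquad|\xi-\xi_0|\leq1.
\]
For $\theta_0>0$ this follows from the preceding estimate, locally uniformly in $(\theta_0,\xi_0)$. For $\theta_0=0$ it follows from the equicontinuity of the initial values. On $\{|\xi-\xi_0|\leq1\}$ the functions
\[
\psi(\theta_0,\xi_0)\pm\big\{\varepsilon+K_1(\xi-\xi_0)^2+K_1(2\nu+2M+1)(\theta-\theta_0)\big\}
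\]
are strict classical barriers. So they enclose $\psi$ for $\theta\geq\theta_0$, and the second assertion follows.
\end{proof}

\end{document}
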